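# Exact Time-Critical Influence in Trees: Algebraic Lower Bounds from the Permanent

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-critical influence maximization asks for a small set of users who influence as many others as possible by a deadline $\tau$. For the Independent Cascade model with Meeting events, Chen, Lu and Zhang computed the exact influence spread in an $n$-node in-arborescence in time polynomial in $\tau$, and in a chain in time polynomial in $\log\tau$. They asked whether the second bound is achievable in every in-arborescence.

We study this question for algorithms that use real arithmetic and comparisons, allowing a separate program for each tree and deadline. If all divisors have degree at most $2^{\mathrm{poly}(n)}\tau^{2-\varepsilon}$, then $\mathrm{poly}(n,\log\tau)$ operations suffice if and only if $\mathsf{VP}=\mathsf{VNP}$. With unrestricted division, they do not suffice even to compare the spread with a threshold, unless $\mathsf{VNP}$ lies in the closure of $\mathsf{VP}$. The hard trees have depth two.

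We also prove two unconditional bounds for these trees. The spread has no constant-depth closed form of size $\mathrm{poly}(n,\log\tau)$. Multilinear dynamic programs need $\Omega(n\tau/\log\tau)$ multiplications once $n$ exceeds a constant multiple of $\log\tau$, which is tight.

## 1 Introduction

In viral marketing, a company recruits a few users of a social network, called seeds, and relies on them to spread a product. Kempe, Kleinberg and Tardos [8] turned the choice of seeds into an optimization problem whose objective, the *influence spread*, is the expected number of users reached. Computing this objective is #P-hard in general graphs, so a widely used family of heuristics computes it exactly in local trees instead [6].

Chen, Lu and Zhang [5] added random delays and a deadline $\tau$ to this setting, in their *Independent Cascade model with Meeting events* (IC-M). Their dynamic program for trees visits every time step. This is expensive when time is finely divided: a week measured in seconds has about 600,000 steps, although that number has only 20 bits. For chains whose meeting probabilities are all equal or all distinct, they found closed forms that take time polynomial in $\log\tau$. They left open whether this running time is possible in general in-arborescences [5, Section 4.1].

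We show that the obstacle appears in a very simple tree. A *broom* consists of seeds that point to a hub, followed by one edge from the hub to the root. The last edge sums the hub's state over all time steps. The spread is a polynomial in the meeting probabilities, and at suitable complex values this sum becomes a Fourier sum equal to the permanent of a matrix. Complex values are not legal inputs, so the main task is to transfer hardness from them to real probabilities.

Our main result concerns algebraic algorithms whose divisors have degree at most $2^{\mathrm{poly}(n)}\tau^{2-\varepsilon}$. Such algorithms may divide by differences of meeting probabilities, as in [5], and by activation probabilities. For this class, the non-uniform version of the open problem is *equivalent* to $\mathsf{VP}=\mathsf{VNP}$ (Theorem 2). Proofs of $\mathsf{VP}\ne\mathsf{VNP}$ were announced in 2026 [7, 14]. If they are correct, the answer for this class is unconditionally negative. We have not examined those proofs and keep the hypothesis explicit.

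Under the stronger hypothesis $\mathsf{VNP}\not\subseteq\overline{\mathsf{VP}}$, we remove the restriction on division and allow unlimited preprocessing of the meeting probabilities (Theorem 4(a)). With no hypothesis, we bound both techniques of [5]. Polynomial-size closed forms of constant depth do not extend from chains to brooms (Theorem 4(b)), and multilinear dynamic programming needs $\Omega(n\tau/\log\tau)$ multiplications on large enough brooms (Theorem 5). On the positive side, logarithmic dependence on $\tau$ is achievable when the number of seeds, or of distinct meeting probabilities, is bounded (Theorem 1).

### 1.1 Related Work

The closest work is [5]. Without a deadline, exact spread can be computed in linear time in in-arborescences [6], and also in graphs of bounded pathwidth [12] or treewidth [17]. Thus the hardness shown here comes from timing.

Distributions of random path lengths are known to be #P-hard to compute in other settings. Kleinberg, Rabani and Tardos [9] use two-valued variables whose values are written in binary, and Ando [2] uses general directed graphs. Neither source of hardness is available in a tree with geometric delays. Sahner and Trivedi [18] compute such distributions in series-parallel graphs as sums of exponentials, which may have exponentially many terms. We know of no earlier superpolynomial lower bound on the number of arithmetic operations for the problem of [5].

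Several of our tools are established. Plaisted [16] encoded hard problems with roots of unity, and Lokshtanov and Nederlof [11] used the Fourier expression for subset sums. We use the theorems of Strassen on division [19] and of Bürgisser on factors [4], together with standard generic-path and closure arguments. Section 5 applies Nisan's rank method [13] to an arithmetic version of the structured circuits of Pipatsrisawat and Darwiche [15].

## 2 Exact Influence Computation in the IC-M Model

### 2.1 Model and Problem Definition

An *in-arborescence* is a tree whose edges point toward the root. Each edge $e$ has an influence probability $p_e$ and a meeting probability $m_e$. We write $q_e=1-m_e$. The edge is *live* with probability $p_e$, and it has a delay $D_e\ge1$ with $\Pr[D_e>t]=q_e^t$. All these choices are independent.

Given a seed set $S$, a node is active by step $t$ if some live path from $S$ to it has total delay at most $t$. The spread $\sigma_\tau$ is the expected number of nodes active by step $\tau$.

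Even for one edge with $q_e=1/3$, the exact answer has $\Omega(\tau)$ bits. The chain bound of [5] and the open problem therefore concern the number of arithmetic operations.

**Definition 1 (Algebraic Algorithm).** An algebraic algorithm gives a finite computation tree for each in-arborescence, seed set and deadline. Its inputs are the numbers $p_e,m_e\in[0,1]$. It may use arbitrary real constants, the operations $+,-,\times,\div$, and branching on signs. It never divides by zero on a legal input.

The *cost* of the algorithm is the depth of this tree. Its *divisor degree* is the largest degree of the numerator of a divisor, where the divisor is written in lowest terms as a rational function of the inputs.

A *circuit* uses only constants, additions and multiplications. Its size is its number of wires. The *border size* of a polynomial is the least $s$ such that it is a coefficientwise limit of polynomials with complex circuits of size at most $s$. Let $\operatorname{per}_d$ be the permanent of a $d\times d$ matrix of variables. We use the following known results.

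- **(F1)** [20, 3, 4] $\mathsf{VP}=\mathsf{VNP}$ holds, over $\mathbb R$ or equivalently over $\mathbb C$, if and only if $\operatorname{per}_d$ has circuits of size $d^{O(1)}$. The inclusion $\mathsf{VNP}\subseteq\overline{\mathsf{VP}}$ holds if and only if its border size is $d^{O(1)}$.
- **(F2)** [20, 3] A family of multilinear polynomials in polynomially many variables is in $\mathsf{VNP}$ if its coefficients are nonnegative integers that polynomial-size Boolean circuits can compute from the monomial.
- **(F3)** [19] A complex polynomial of degree $r$ in $k$ variables that is computed by $s$ arithmetic operations, including divisions, has a circuit of size $\mathrm{poly}(r,k,s)$.
- **(F4)** [4, Theorem 1.3] If a polynomial of degree $r$ divides a nonzero polynomial with a circuit of size $s$, then its border size is at most $\mathrm{poly}(r)(s+1)$.
- **(F5)** [10; 1, Section 6.1] For every fixed depth, iterated matrix multiplication is not a limit of polynomials with polynomial-size circuits of that depth and unbounded fan-in. The same follows for the permanent, of which it is a projection [20].

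### 2.2 Properties of the Influence Function

Let $y_v(t)$ be the probability that $v$ is inactive after step $t$. For an edge $e=(u,v)$, let $h_e(t)$ be the probability that the activation time of $u$ plus $D_e$ exceeds $t$. Then $h_e(0)=1$, and $y_v(t)=0$ for seeds. Conditioning on whether $D_e=1$, and using the independence of disjoint subtrees, gives

$$h_e(t+1)=q_eh_e(t)+m_ey_u(t),\qquad y_v(t)=\prod_{e\text{ into }v}\bigl(1-p_e+p_eh_e(t)\bigr)\quad(v\notin S).\tag{1}$$

This is a cumulative form of [5, Theorem 5]. It computes $\sigma_t=\sum_v(1-y_v(t))$ for all $t\le\tau$ in $O(n\tau)$ operations. It also shows that $\sigma_\tau$ is an integer polynomial in the inputs.

We first extend the chain bound to two larger classes.

**Theorem 1.** *In an in-arborescence with $k\ge1$ seeds and $c\ge1$ distinct meeting probabilities, $\sigma_\tau$ can be computed without division at cost $n^{O(\min\{k,c\})}\log(2\tau)$.*

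*Proof.* Fix the live edges. The active set is then a Markov chain that changes state at most $n-1$ times. Its probability of staying in a state is the product of $q_e$ over the live edges from active to inactive nodes.

There are at most $n^c$ possible products. There are also at most $n^k$, because each connected component of the active set contains a seed and has at most one outgoing edge. Let $\Theta$ be the shorter of these two lists of products.

Consider a fixed sequence of $j+1\le n$ states, with staying probabilities $\lambda_0,\dots,\lambda_j$. The probability of having visited exactly this sequence by time $t$ has generating function proportional to $z^j/\prod_i(1-\lambda_iz)$. Hence $(\sigma_t)_{t\ge0}$ satisfies the linear recurrence with characteristic polynomial $\chi(X)=\prod_{\lambda\in\Theta}(X-\lambda)^n$.

Compute the first $\deg\chi$ terms by (1), and compute $X^\tau \bmod\chi$ by repeated squaring. The coefficients of the remainder express $\sigma_\tau$ in those initial terms. ∎

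## 3 Computing Influence in Brooms

### 3.1 The Construction

A broom has $k$ seeds and $n=k+2$ nodes. Seed $i$ points to the hub by an edge with parameters $p_i,q_i$. The edge from the hub to the root has parameters $p_0=1$ and $q_0$. By (1), the hub is inactive after step $t$ with probability

$$y(t)=\prod_{i=1}^k(1-p_i+p_iq_i^t),$$

and the spread is

$$\sigma_\tau=k+2-y(\tau)-q_0^\tau-(1-q_0)\sum_{t=0}^{\tau-1}q_0^{\tau-1-t}y(t).\tag{2}$$

Take $k=d^2$, and identify the seeds with the cells $i=(a,b)$ of a $d\times d$ matrix. Define

$$w_{(a,b)}=(d+1)^{a-1}+(d+1)^{d+b-1},\qquad W=\sum_{j=0}^{2d-1}(d+1)^j.$$

Let $B_d(\theta)$ be the broom with $q_i=\theta^{w_i}$ and $q_0=\theta^W$, and write $\sigma_\tau(p;\theta)$ for its spread. This is a legal instance for $\theta\in(0,1)$, and (2) defines the spread for all other $\theta$.

If $\theta\ne0$ and $\theta^W\ne1$, then (2) gives

$$K_\tau(p;\theta):=\sum_{t=0}^{\tau-1}\theta^{-Wt}y(t)=\frac{k+2-\sigma_\tau(p;\theta)-y(\tau)-\theta^{W\tau}}{(1-\theta^W)\,\theta^{W(\tau-1)}}.\tag{3}$$

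Substituting $p_i=x_i/(1+x_i)$ gives

$$G_\tau(x;\theta):=\sum_{t=0}^{\tau-1}\theta^{-Wt}\prod_i(1+x_i\theta^{w_it})=K_\tau(p;\theta)\prod_i(1+x_i).\tag{4}$$

Thus, for fixed $\theta$, a program for the spread computes $G_\tau$ with $O(k)$ further operations.

**Lemma 1.** *Let $\omega$ be an element of a field, of multiplicative order greater than $dW$, with $\omega^\tau=1$. Then $G_\tau(x;\omega)=\tau\operatorname{per}_d(x)$.*

*Proof.* For a set $I$ of cells, let $w(I)=\sum_{i\in I}w_i$. The coefficient of $\prod_{i\in I}x_i$ in $G_\tau$ is $\sum_{t<\tau}\omega^{(w(I)-W)t}$. Since $|w(I)-W|\le dW$, this is $\tau$ when $w(I)=W$ and zero otherwise.

The digits of $w(I)$ in base $d+1$ count the cells of $I$ in each row and each column. So $w(I)=W$ exactly when $I$ has one cell in every row and every column. ∎

### 3.2 Equivalence with Valiant's Problem

**Theorem 2.** *The following are equivalent.*

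*(a) $\mathsf{VP}=\mathsf{VNP}$.*

*(b) The spread in every in-arborescence has circuits of size $\mathrm{poly}(n,\log\tau)$.*

*(c) For some $\varepsilon>0$, an algebraic algorithm computes the spread in brooms at cost $\mathrm{poly}(n,\log\tau)$ with divisor degree at most $2^{\mathrm{poly}(n)}\tau^{2-\varepsilon}$.*

To derive (a) from (c), we fix a branch that the algorithm takes on real inputs and evaluate it at a root of unity. The difficulty is that a divisor such as $1-q_i^\tau$ vanishes at every root to which Lemma 1 applies. We therefore assemble the Fourier sum from several deadlines. This makes quadratically many roots available, more than the divisors can exclude.

*Proof of Theorem 2.* Clearly (b) implies (c).

**(c) implies (a).** We may assume $\varepsilon\le1$. Fix $d$, and let $L$ be an integer to be chosen below. We use the algorithm at the deadlines $2^0,\dots,2^{L-1}$. For some constant $C$, its cost and divisor degree at these deadlines are at most

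$$T=(n+L)^C\qquad\text{and}\qquad\Delta=2^{n^C}2^{(2-\varepsilon)L}.$$

*Step 1: remove branching.* Fix one of these deadlines $\tau$. Run the algorithm on $B_d(\theta)$ for $(p,\theta)\in(0,1)^{k+1}$. There are finitely many computation paths, so the inputs following one of them are not contained in the zero set of any nonzero polynomial in $(p,\theta)$.

Delete the tests from this path. What remains is a straight-line program over $\mathbb R(p,\theta)$. Its output agrees with $\sigma_\tau(p;\theta)$ on those inputs, and hence agrees identically.

*Step 2: bound the number of bad values of $\theta$.* Write a divisor on the path as $N/D$, in lowest terms in the original inputs. At an input following the path, the divisor is defined and nonzero, so neither $N$ nor $D$ vanishes there. After substituting the parameters of $B_d(\theta)$, both are therefore nonzero polynomials in $(p,\theta)$, and $N$ has degree at most $\Delta W$ in $\theta$.

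Call $\omega\in\mathbb C$ *bad* if $\theta-\omega$ divides one of these numerators in one of the $L$ programs. At most $LT\Delta W$ values are bad.

If $\omega$ is not bad, we may set $\theta=\omega$ throughout all the programs. To see this, suppose inductively that no function computed so far has a pole along $\theta=\omega$. The next divisor is one of these functions, and it does not vanish identically along $\theta=\omega$ because its numerator does not. So dividing by it creates no pole. We obtain programs over $\mathbb C(p)$, each of length at most $T$, for all the polynomials $\sigma_{2^l}(p;\omega)$ with $l<L$.

*Step 3: choose a root of unity.* Euler's totient function satisfies $\sum_{M<X}\varphi(M)\sim3X^2/\pi^2$. So, for large $L$, at least $4^L/4-(dW)^2$ roots of unity have order strictly between $dW$ and $2^L$.

Since $\log W=O(d\log d)$, this number exceeds $LT\Delta W$ for some $L=d^{O(1)}$. Choose such a root $\omega$ that is not bad, and let $M$ be its order.

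*Step 4: assemble the sum.* Write $M=\sum_{l\in J}2^l$ in binary, and let $a_l$ be the sum of the terms smaller than $2^l$. Split $\{0,\dots,M-1\}$ into the intervals $[a_l,a_l+2^l)$. Lemma 1 gives

$$M\operatorname{per}_d(x)=\sum_{l\in J}\omega^{-Wa_l}\,G_{2^l}\bigl((x_i\omega^{w_ia_l})_i;\,\omega\bigr).$$

By (3) and (4), the right side takes $O(L(T+k))=d^{O(1)}$ operations. The changes of variables are invertible, so no divisor becomes the zero function. Now (F3) removes the divisions, and (F1) gives (a).

**(a) implies (b).** Give each edge a state $j_e\in\{0,\dots,\tau\}$. A state $j<\tau$ means that the edge is live with delay $j+1$, and has probability $p_em_eq_e^j$. State $\tau$ covers all other outcomes, and has probability $1-p_e+p_eq_e^\tau$. Let $R(j)$ be the number of nodes active by step $\tau$ when the states are $j=(j_e)_e$.

Introduce variables $A_e,Z_e,Q_{e,l}$. Set $\mu_e(\tau)=Z_e$. For $j<\tau$, set $\mu_e(j)=A_e\prod_lQ_{e,l}$, where $l$ ranges over the positions of the ones in the binary expansion of $j$. Define

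$$F=\sum_jR(j)\prod_e\mu_e(j_e).$$

This polynomial is multilinear. Each monomial determines the states, so its coefficient can be computed in time $\mathrm{poly}(n,\log\tau)$.

For each $s$, choose an instance with $n+\log\tau\le s$ for which $F$ has the largest circuit size. These polynomials form a family in $\mathsf{VNP}$ by (F2), so under (a) every $F$ has a circuit of size $\mathrm{poly}(n,\log\tau)$. Finally, substitute

$$A_e=p_em_e,\qquad Z_e=1-p_e+p_eq_e^\tau,\qquad Q_{e,l}=q_e^{2^l}.$$

This yields $\sigma_\tau$ with $O(n\log(2\tau))$ further operations. ∎

### 3.3 Hardness in the Bit Model

An ordinary computer can handle very long exact answers through their residues modulo primes. The same broom makes this hard as well.

**Theorem 3.** *Given a broom with rational parameters, a deadline, and a prime $P$ dividing no denominator, all in binary, computing $\sigma_\tau \bmod P$ is #P-hard under randomized reductions.*

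*Proof.* Computing the permanent of a 0/1 matrix $x$ is #P-hard [21]. Sample a prime $P>4(dW)^2$ with $O(d\log d)$ bits, and a uniform $\omega\in\mathbb F_P^*$. At most $(dW)^2$ elements have order at most $dW$. So with probability at least $3/4$, Lemma 1 applies with $\tau=P-1$.

Set $p_i=x_i/(1+x_i)\in\{0,1/2\}$. Represent each residue $r\in\{0,\dots,P-1\}$ required for $q_i$ or $q_0$ by the probability $r/(P+1)$, which is congruent to $r$. Then (3) and (4) recover $-\operatorname{per}_d(x)\bmod P$ from the residue of the spread. This determines the permanent, because $d!<P$. ∎

## 4 Threshold Tests and Closed Forms

We now fix the meeting probabilities and the deadline, leaving only the influence probabilities as variables. Every function of the fixed data is available as a free constant. In this setting, the chain formulas of [5] are polynomial-size circuits of constant depth.

**Theorem 4.** *Let $\tau=(d+1)^{2d}$, and let $\theta\in(0,1)$ be transcendental, for example $\theta=e^{-1/\tau}$. Consider $B_d(\theta)$, for which $n+\log\tau=O(d^2)$.*

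*(a) Suppose a computation tree of depth $T$, with unrestricted division, decides whether $\sigma_\tau(p;\theta)\ge\eta$ for all $p\in[0,1]^k$ and $\eta\in\mathbb R$. Then $\operatorname{per}_d$ has border size at most $\mathrm{poly}(d)\,T$. In particular, $T$ is not polynomially bounded unless $\mathsf{VNP}\subseteq\overline{\mathsf{VP}}$.*

*(b) Unconditionally, $\sigma_\tau(p;\theta)$ has no circuits of constant depth and size $\mathrm{poly}(n,\log\tau)$.*

An algorithm that computes the spread also decides the test in (a), so the bound applies to it too. Both parts use the following lemma, whose proof is deferred to Appendix A.

**Lemma 2.** *Let $\tau$ and $\theta$ be as in Theorem 4. If $\sigma_\tau(p;\theta)$ is a limit of polynomials with circuits of size at most $s$ and depth at most $h$, then $\operatorname{per}_d$ is a limit of polynomials with circuits of size $s+O(d^2)$ and depth $h+O(1)$.*

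*Proof of Theorem 4.* Part (b) follows from Lemma 2 and (F5).

For (a), keep numerators and denominators separately during the computation. Each test then examines the sign of a quotient $N/D$, which is the sign of the polynomial $ND$. This polynomial has a circuit of size $O(T)$.

We claim that $g=\eta-\sigma_\tau(p;\theta)$ divides one of the nonzero test polynomials. Otherwise, all of them remain nonzero after substituting $\eta=\sigma_\tau(p;\theta)$. There are finitely many, so we can choose $p^*\in(0,1)^k$ at which none of the resulting polynomials vanishes. All inputs sufficiently close to $(p^*,\sigma_\tau(p^*;\theta))$ then follow the same path. These inputs include both answers, which is a contradiction.

Since $g$ has degree at most $k=d^2$, (F4) bounds its border size by $\mathrm{poly}(d)\,T$. Set $\eta=0$ and apply Lemma 2. ∎

## 5 A Tight Bound for Dynamic Programming

A dynamic program on a tree summarizes disjoint parts of the input and then combines the summaries. We allow any hierarchy of parts and charge nothing for linear operations. The meeting probabilities and the deadline are again fixed.

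**Definition 2 (Multilinear Dynamic Program).** Fix a binary tree whose leaves are the variables $p_i$, each occurring once. Starting from these variables and the constants, the program may form arbitrary real linear combinations. It may also perform multiplications, each assigned to an internal node of the tree. One factor must depend only on variables below that node's left child, and the other only on variables below its right child.

Recursion (1) and the recursion of [5, Theorem 5] are programs of this kind.

**Theorem 5.** *Let $b=\lceil\log_2(\tau+1)\rceil$ and $k\ge10b$. Consider the broom in which $q_0=1/2$ and $q_i$ is the reciprocal of the $i$-th prime. Every multilinear dynamic program for its spread uses at least $k\tau/(4b)$ multiplications, and some program uses $O(k\tau/b)$.*

*Proof.* For a set $Y$ of variables, define

$$f_t^Y=\prod_{i\in Y}(1-p_i+p_iq_i^t).$$

At the indicator vector of $I\subseteq Y$, this equals $(\prod_{i\in I}q_i)^t$. These subset products are distinct. By the Vandermonde determinant,

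$$f_0^Y=1,\ f_1^Y,\ \dots,\ f_\tau^Y\quad\text{are linearly independent whenever }|Y|\ge b.\tag{5}$$

Call a node of the program's tree *large* if its variable set $Y$ satisfies $2b\le|Y|\le k-b$. We show that at least $\tau$ multiplications are assigned to each large node.

Let $Z$ be the complement of $Y$. Let $U$ be the span of $1$, the variables in $Y$, and the products assigned to the node or its descendants. By induction, every polynomial computed by the program lies in $U\otimes\mathbb R[Z]$. Indeed, every other multiplication has a factor that involves no variable of $Y$.

By (2), the output is a constant minus $\sum_{t=1}^\tau\gamma_tf_t^Yf_t^Z$, where all $\gamma_t>0$. By (5), for each $t\ge1$ there is a linear functional on $\mathbb R[Z]$ that sends $f_t^Z$ to $1$ and the other $f_{t'}^Z$, $0\le t'\le\tau$, to $0$. Applying it to the output shows that $f_t^Y\in U$.

Let $Y_1,Y_2$ be the variable sets of the node's children, with $|Y_1|\ge b$, and choose $j\in Y_2$. Consider the linear map that sets the variables of $Y_2\setminus\{j\}$ to zero and then takes the value at $p_j=1$ minus the value at $p_j=0$. This map sends $\mathbb R[Y_1]+\mathbb R[Y_2]$ to constants, and it sends $f_t^Y$ to $(q_j^t-1)f_t^{Y_1}$.

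By (5), the polynomials $f_1^Y,\dots,f_\tau^Y$ are therefore independent modulo $\mathbb R[Y_1]+\mathbb R[Y_2]$. Modulo this space, $U$ is spanned by the products assigned to the node itself. Hence there are at least $\tau$ of them.

It remains to count the large nodes. Take the lowest node with more than $k-b$ variables, and suppose that its two subtrees contain $r$ large nodes. Removing those nodes leaves $r+2$ subtrees, each with fewer than $2b$ variables. Thus $k-b<2b(r+2)$, which gives

$$r>\frac{k-5b}{2b}\ge\frac{k}{4b}.$$

This proves the lower bound.

For the upper bound, split the variables into $\lceil k/b\rceil$ blocks of size at most $b$. In each block $Y$, form all multilinear monomials, using $O(\tau)$ multiplications. Every $f_t^Y$ is a linear combination of them. Multiply across the blocks for each $t$, and apply (2). ∎

## 6 Conclusion and Discussions

The chain bound of Chen, Lu and Zhang extends to in-arborescences with boundedly many seeds or boundedly many distinct meeting probabilities. If $\mathsf{VP}\ne\mathsf{VNP}$, it does not extend to all trees of depth two for algorithms with the divisor degree allowed in Theorem 2. For constant-depth closed forms and multilinear dynamic programs, the obstruction is unconditional.

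All our lower bounds concern exact values or exact comparisons. They do not exclude fast numerical approximation.

We have not shown that $\mathsf{VP}\ne\mathsf{VNP}$ alone suffices when division is unrestricted. The counting argument in Theorem 2 stops at quadratic degree, because $\prod_{M\le\tau}(1-\theta^M)$ has degree $O(\tau^2)$ and vanishes at every root of unity of order at most $\tau$.

Chen, Lu and Zhang also considered delays caused by login events. Appendix B shows that in that model the permanent already appears in a star.

## References

1. R. Andrews and M. A. Forbes. Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals. *STOC*, 2022. arXiv:2112.00792.
2. E. Ando. The complexity of computing path length distributions with edges i.i.d. random via local uniformity. arXiv:2607.10195, 2026.
3. P. Bürgisser. *Completeness and Reduction in Algebraic Complexity Theory*. Springer, 2000.
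4. P. Bürgisser. The complexity of factors of multivariate polynomials. *Found. Comput. Math.*, 4(4):369–396, 2004.
5. W. Chen, W. Lu and N. Zhang. Time-critical influence maximization in social networks with time-delayed diffusion process. *AAAI*, 2012. Full version: arXiv:1204.3074.
6. W. Chen, C. Wang and Y. Wang. Scalable influence maximization for prevalent viral marketing in large-scale social networks. *KDD*, 2010.
7. Claude (Anthropic). VP ≠ VNP over every field. Preprint, 2026. As cited in arXiv:2612.15716.
8. D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
9. J. Kleinberg, Y. Rabani and É. Tardos. Allocating bandwidth for bursty connections. *SIAM J. Comput.*, 30(1), 2000.
10. N. Limaye, S. Srinivasan and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*, 2021.
11. D. Lokshtanov and J. Nederlof. Saving space by algebraization. *STOC*, 2010.
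12. K. Nakamura and M. Nishino. Linear-time exact computation of influence spread on bounded-pathwidth graphs. arXiv:2604.13526, 2026.
13. N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.
14. OpenAI. Circuit lower bounds for Hamiltonian cycle and the permanent. Preprint, November 2026. As cited in arXiv:2612.15716.
15. K. Pipatsrisawat and A. Darwiche. New compilation languages based on structured decomposability. *AAAI*, 2008.
16. D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoret. Comput. Sci.*, 31, 1984.
17. M. Požar. Exact greedy influence maximization in linear time on bounded-treewidth graphs. arXiv:2609.19960, 2026.
18. R. A. Sahner and K. S. Trivedi. Performance and reliability analysis using directed acyclic graphs. Report CS-1985-9, Duke University, 1985.
19. V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264, 1973.
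20. L. G. Valiant. Completeness classes in algebra. *STOC*, 1979.
21. L. G. Valiant. The complexity of computing the permanent. *Theoret. Comput. Sci.*, 8, 1979.

## Appendix

### A From a Transcendental Parameter to a Root of Unity

*Proof of Lemma 2.* There are finitely many circuit shapes of size at most $s$ and depth at most $h$. For each shape, the coefficients of the output are integer polynomials in the circuit's constants. The polynomials computed by these circuits therefore form a finite union of images of polynomial maps defined over $\mathbb Q$. The Euclidean closure $\mathcal C$ of this set equals its Zariski closure, and is defined by equations with rational coefficients.

The coefficients of $\sigma_\tau(p;z)$, viewed as a polynomial in $p$, lie in $\mathbb Z[z]$. Substituting them into an equation of $\mathcal C$ gives a polynomial in $\mathbb Q[z]$ that vanishes at $\theta$. Since $\theta$ is transcendental, this polynomial is zero. Hence $\sigma_\tau(p;z)\in\mathcal C$ for every $z\in\mathbb C$.

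Take $z=\omega$, a root of unity of order $\tau=dW+1$. By (3), $K_\tau(p;\omega)$ is obtained from $\sigma_\tau(p;\omega)$ with $O(d^2)$ further wires and constant further depth. By (4) and Lemma 1,

$$K_\tau(p;\omega)=\tau\sum_I\prod_{i\in I}p_i\prod_{i\notin I}(1-p_i),$$

where $I$ ranges over the supports of permutation matrices. Consequently,

$$\operatorname{per}_d(x)=\lim_{\delta\to0}\frac{K_\tau(\delta x;\omega)}{\tau\delta^d}.$$

The scaling costs another $O(d^2)$ wires and constant depth. ∎

Transcendence is used only to avoid the roots of a nonzero polynomial. For each $d$, the same lower bounds therefore hold for all but finitely many $\theta\in(0,1)$, including rational values.

### B Influence Computation with Login Events

In the IC-L model of [5, Appendix B], node $v$ logs in at each step independently with probability $\ell_v$. A seed becomes active at its first login, counting from step $0$. Any other node becomes active at its first login strictly after the activation of an in-neighbor joined to it by a live edge.

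Write $q_v=1-\ell_v$. Seeds have $y_v(t)=q_v^{t+1}$. For every other node, $y_v(0)=1$ and

$$y_v(t+1)=q_vy_v(t)+\ell_v\prod_{e=(u,v)}\bigl(1-p_e+p_ey_u(t)\bigr).\tag{6}$$

Indeed, if $v$ does not log in at step $t+1$, its state is unchanged. If it does, it is inactive afterward exactly when no live incoming edge starts at a node that was active by step $t$. Equation (6) computes the spread in any in-arborescence in $O(n\tau)$ operations, completing the partial recursion of [5, Theorem 9].

**Theorem 6.** *In the IC-L model, the implication from (c) to (a) in Theorem 2, and both parts of Theorem 4, hold for stars whose leaves are the seeds.*

*Proof.* Give leaf $i$ the parameter $q_i=\theta^{w_i}$, and give the center the parameter $q_0=\theta^W$. With $y(t)$ as in Section 3.1, equation (6) gives

$$\sigma_\tau=\sum_{i=1}^k(1-q_i^{\tau+1})+1-q_0^\tau-(1-q_0)\sum_{t=0}^{\tau-1}q_0^{\tau-1-t}y(t+1).$$

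Solve for $\sum_{t<\tau}q_0^{-t}y(t+1)$ and change variables as in (4). The result is $G_\tau((x_i\theta^{w_i})_i;\theta)$. After rescaling the variables, the proof of Theorem 2 applies unchanged.

When $\theta=\omega$ has order $\tau$, periodicity shows that the same sum equals $\omega^WK_\tau(p;\omega)$. So the proofs of Lemma 2 and Theorem 4 apply as well. ∎
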